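\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ind{\mathbf{1}}

\title[A short analysis of the symmetric SQF system]
{A short stationary analysis of the symmetric exponential
Shortest Queue First system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider one server attending two queues under the Shortest Queue First
(SQF) policy, with equal Poisson arrival rates, a common exponential service
time distribution and total load $\varrho<1$. Guillemin and Simonian expressed
the Laplace transform of the stationary workloads through a series solving an
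equation
$$
M(z)=q(z)\,M(h(z))+L(z).
$$
We give a short proof of their theorem which uses real variables only. It
rests on the balance equation for one bounded exponential function of the
smaller and the larger workload. No density is assumed to exist, and no
regularization, comparison with priority queues or study of a cubic is needed.
From the same equation we then derive the tail of the workload in each queue.
For $\varrho<1/2$, its prefactor contains a term missing from the arXiv version
of their paper.
\end{abstract}

\maketitle

\section{Introduction}

Two queues with unlimited buffers share a server working at unit speed. Write
$U_1$ and $U_2$ for the amounts of unfinished work that they hold. Under the
Shortest Queue First (SQF) policy,
\begin{itemize}
\item when both workloads are positive, the smaller one is served, a tie going
to queue~1;
\item when exactly one is positive, that one is served;
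\item when both vanish, the server waits.
\end{itemize}
This rule models a packet scheduler which favors smooth flows over bulk
transfers without having to identify them; see \cite{GS}.

We work throughout in the \emph{symmetric exponential case}. Jobs reach the two
queues in independent Poisson streams of rate $a=\lambda/2$ each, service times
are independent and exponential with parameter $\mu$, and
$\varrho=\lambda/\mu<1$. As will be seen, finding the stationary distribution
amounts to the following.

\begin{problem}\label{prob}
In the stationary regime, compute the two transforms
\begin{equation}\label{defGM}
G(s)=\E\big[e^{-sU_2}\ind_{\{0=U_1<U_2\}}\big],\qquad
M(z)=\E\big[e^{-\mu(U_2-U_1)-2zU_2}\ind_{\{U_1<U_2\}}\big].
\end{equation}
\end{problem}

The closest earlier studies are these:
\begin{itemize}
\item[-] Guillemin and Simonian solved Problem~\ref{prob}. Their central result
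\cite[Theorem~5.1]{GS} gives $G$ in terms of $M$, and $M$ as a series over the
iterates of an algebraic function. (Our $M$ is the function $M_1=M_2$ of their
Proposition~3.3; all references are to the arXiv version.) They deduce tail
estimates from it, and treat unequal rates on the same foundations in
\cite{GS2}. We know of no other proof;
\item[-] Atar and Cohen \cite{AC} give priority to the shortest of several
Markovian queues, and obtain a Walsh Brownian motion in heavy traffic;
\item[-] Abate and Whitt \cite{AW} describe exponential and non-exponential
tail regimes for the low-priority class of an $M/G/1$ queue. Similar regimes
occur under SQF.
\end{itemize}

The proof in \cite{GS} assumes that the stationary distribution has bounded
continuous densities on the axes and on both sides of the diagonal. It
regularizes the indicator of $\{0<u_1<u_2\}$ and passes to the limit. This
produces unknown traces of the densities on the axes and on the diagonal, which
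two further lemmas eliminate. The transforms are then continued analytically by
comparison with priority queues, and the iterated function is studied through
the roots of a cubic.

We avoid these steps by using the test function
$$
\exp\big(-\xi\min(u_1,u_2)-s\max(u_1,u_2)\big).
$$
It is continuous, so no trace appears. It is bounded for $s\ge0$ and
$s+\xi\ge0$, so the negative values of $\xi$ that the solution requires need no
analytic continuation. Ordering the coordinates of a symmetric model is an old
device, familiar from the join-the-shortest-queue problem \cite{King}. The
function $M$, the use of both roots of the kernel and the iteration are due to
\cite{GS}. What is new here is the direct route to them, together with a
uniform bound which makes the convergence of the series immediate.

Section~\ref{MA} recalls the balance equation, and Section~\ref{LT} applies it
to the above test function. The theorem of Guillemin and Simonian follows in
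Section~\ref{RSE}, as Theorem~\ref{main}. The remainder of Section~\ref{SQF},
which that proof does not use, treats the empty queue probability and the tail
of the workload; there we have to correct one constant of \cite{GS}
(Remark~\ref{correction}). Section~\ref{CL} concludes, and an inversion lemma
needed for the tail is proved in the Appendix.

\section{Markovian analysis}\label{MA}

\subsection{Stationary regime}

The sum $U_1+U_2$ is the workload of an $M/M/1$ queue. In the stationary
regime, therefore,
\begin{equation}\label{total}
\P(U_1+U_2>u)=\varrho e^{\sigma_0u}\quad(u\ge0),\qquad
\sigma_0=\lambda-\mu<0.
\end{equation}
The Markov process $\mathbf U(t)=(U_1(t),U_2(t))$ regenerates whenever the
system empties, and its cycles have finite mean length. It thus has a unique
stationary distribution, the normalized occupation measure of a cycle.

Almost surely, no tie $U_1=U_2>0$ occurs during a cycle. Indeed, service widens
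the gap between two positive workloads, and the size of a jump has a density.
The stationary distribution is consequently symmetric. It gives mass
$1-\varrho$ to the origin and mass $\varrho/2$ to each of the sets
$\{u_1<u_2\}$ and $\{u_2<u_1\}$.

\subsection{Infinitesimal generator}

Let $\theta(\mathbf u)$ be a bounded $C^1$ function of the pair
$(\min(u_1,u_2),\max(u_1,u_2))$, with bounded derivatives. Denote by
$\dot\theta$ its right derivative along the motion caused by service, and set
$$
\mathcal A\theta(\mathbf u)=\dot\theta(\mathbf u)
+a\sum_{j=1}^2\E\big[\theta(\mathbf u+\mathcal T\mathbf e_j)
-\theta(\mathbf u)\big],
$$
where $\mathcal T$ is a service time and $\mathbf e_1,\mathbf e_2$ are the unit
vectors. The increment $\theta(\mathbf U(1))-\theta(\mathbf U(0))$ equals
$\int_0^1\dot\theta(\mathbf U(t))\,dt$ plus the jumps at arrival instants. By
the compensation formula for Poisson processes, its mean is
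$\int_0^1\E\,\mathcal A\theta(\mathbf U(t))\,dt$. Stationarity then yields the
usual balance equation
\begin{equation}\label{balance}
\E\,\mathcal A\theta(\mathbf U)=0.
\end{equation}

\section{Derivation of the Laplace transforms}\label{LT}

\subsection{Functional equation}

Put $b(s)=\E e^{-s\mathcal T}=\mu/(\mu+s)$ for $s>-\mu$, and
$$
K(\xi,s)=\lambda-ab(\xi)-ab(s),\qquad
F(\xi,s)=\E\big[e^{-\xi U_1-sU_2}\ind_{\{U_1<U_2\}}\big].
$$

\begin{prop}\label{key}
For real $s\ge0$ and $\xi>-\mu$ with $s+\xi\ge0$,
\begin{multline}\label{eqkey}
\big(\xi-K(\xi,s)\big)F(\xi,s)+(s-\xi)G(s)\\
=\frac{a}{\mu+s}\Big[(1-\varrho)s
+(s-\xi)\,b(\xi)\,M\Big(\frac{s+\xi}2\Big)\Big].
\end{multline}
\end{prop}

\begin{proof}
Let $\theta(\mathbf u)=e^{-\xi x-sy}$, where $x=\min(u_1,u_2)$ and
$y=\max(u_1,u_2)$. Since $\xi x+sy=(s+\xi)x+s(y-x)\ge0$, equation
\eqref{balance} applies.

Consider a state with $u_1<u_2$. We have $\dot\theta=\xi\theta$ if $u_1>0$, and
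$\dot\theta=s\theta$ if $u_1=0$. An arrival at queue~2 multiplies $\theta$ by
$b(s)$ on average. An arrival at queue~1 would multiply it by $b(\xi)$ on
average, were the coordinates not reordered. They are reordered when
$\mathcal T>u_2-u_1$, which has probability $e^{-\mu(u_2-u_1)}$. In that event
the overshoot $\mathcal T'=u_1+\mathcal T-u_2$ is again exponential with
parameter $\mu$, and the new value of $\theta$ is
$e^{-(s+\xi)u_2}e^{-s\mathcal T'}$ instead of
$e^{-(s+\xi)u_2}e^{-\xi\mathcal T'}$. Hence, on $\{u_1<u_2\}$,
$$
\mathcal A\theta=(\xi-K)\theta+(s-\xi)\theta\ind_{\{u_1=0\}}
-a\big(b(\xi)-b(s)\big)e^{-\mu(u_2-u_1)-(s+\xi)u_2}.
$$
At the origin, $\mathcal A\theta=-2a(1-b(s))$. The two sides of the diagonal
contribute equally to \eqref{balance}, which after division by $2$ reads
$$
(\xi-K)F+(s-\xi)G
=a(1-\varrho)\big(1-b(s)\big)
+a\big(b(\xi)-b(s)\big)M\Big(\frac{s+\xi}2\Big).
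$$
This is \eqref{eqkey}, because $1-b(s)=s/(\mu+s)$ and
$b(\xi)-b(s)=(s-\xi)b(\xi)/(\mu+s)$.
\end{proof}

\subsection{Roots of the kernel}

With $w=\mu+\xi$ and $r=\sqrt{a\mu}$, we have
\begin{equation}\label{quad}
(\mu+\xi)\big(\xi-K(\xi,s)\big)=w^2-c(s)w+r^2,\qquad
c(s)=\mu+\lambda-\frac{r^2}{\mu+s}.
\end{equation}
The function $c$ is increasing and concave on $(-\mu,\infty)$, and
$c(0)=\mu+a>2r$. It takes the value $2r$ at
$$
\zeta^+=-\mu+\frac{r^2}{\mu+\lambda-2r}\in(-\mu,0).
$$
For $s\ge\zeta^+$, we write the roots of $\xi=K(\xi,s)$, and the corresponding
arguments of $M$, as
\begin{equation}\label{roots}
\xi^\pm(s)=-\mu+\frac{c(s)\pm\sqrt{c(s)^2-4r^2}}2,\qquad
X^\pm(s)=\frac{s+\xi^\pm(s)}2 .
\end{equation}
The root $\xi^+$ is increasing. The root $\xi^-$ is a decreasing convex
function of $c$, hence of $s$. Their values at $0$ are $0$ and $a-\mu$, so that
\begin{equation}\label{bounds}
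-\mu<\xi^-(s)<a-\mu<0<\xi^+(s)\qquad(s>0).
\end{equation}
Thus $X^-$ is convex, is negative at $0$ and tends to $+\infty$. For each
$z\ge0$ there is therefore exactly one $s>0$ with $X^-(s)=z$.

\section{The symmetric SQF queue}\label{SQF}

\subsection{Real series expansion}\label{RSE}

Given $z\ge0$, let $s>0$ solve $X^-(s)=z$, write $\xi^\pm=\xi^\pm(s)$, and
define as in \cite{GS}
\begin{equation}\label{qLh}
\begin{gathered}
h(z)=\frac{s+\xi^+}2,\qquad q(z)=\frac{\mu+\xi^-}{\mu+\xi^+},\\
L(z)=(1-\varrho)\,\frac{s(\xi^+-\xi^-)}{(s-\xi^+)(s-\xi^-)}\,
\frac{\mu+\xi^-}{\mu}.
\end{gathered}
\end{equation}
The denominator of $L$ does not vanish, since \eqref{quad} at $\xi=s$ gives
\begin{equation}\label{product}
(s-\xi^+)(s-\xi^-)=s(s-\sigma_0).
\end{equation}

\begin{theorem}[{\cite[Theorem~5.1]{GS}}]\label{main}
In the symmetric exponential case with $\varrho<1$, let $s>0$ be such that
$z=(s+\xi^-(s))/2\ge0$. Then
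\begin{equation}\label{Gformula}
G(s)=\frac{\lambda}{2(\mu+s)}\left[\frac{(1-\varrho)s}{s-\xi^-(s)}
+\frac{\mu}{\mu+\xi^-(s)}M(z)\right].
\end{equation}
For every $z\ge0$, we have $M(z)=q(z)M(h(z))+L(z)$ and
\begin{equation}\label{series}
M(z)=\sum_{k=0}^{\infty}L\big(h^{(k)}(z)\big)
\prod_{\ell=0}^{k-1}q\big(h^{(\ell)}(z)\big),
\end{equation}
where $h^{(k)}$ is the $k$-th iterate of $h$.
\end{theorem}

\begin{proof}
By \eqref{bounds}, Proposition~\ref{key} applies to both $\xi=\xi^-$ and
$\xi=\xi^+$. The term in $F$ vanishes, and division by $s-\xi^\pm$ leaves
\begin{equation}\label{two}
\frac{\mu+s}{a}\,G(s)=\frac{(1-\varrho)s}{s-\xi^\pm}
+b(\xi^\pm)\,M\big(X^\pm(s)\big).
\end{equation}
The lower sign gives \eqref{Gformula}. Equating the two right-hand sides gives
$M(z)=q(z)M(h(z))+L(z)$. As $h(z)>z\ge0$, this relation can be iterated. The
difference between $M(z)$ and the first $n$ terms of \eqref{series} is then
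$$
M\big(h^{(n)}(z)\big)\prod_{\ell=0}^{n-1}q\big(h^{(\ell)}(z)\big).
$$
On $[0,\infty)$ we have $0<q<a/\mu=\varrho/2$ by \eqref{bounds}, and
$0\le M\le\varrho/2$ by \eqref{defGM}. The difference thus lies between $0$ and
$(\varrho/2)^{n+1}$.
\end{proof}

\begin{remark}
The theorem determines the whole stationary distribution. For $\xi,s\ge\mu$ it
supplies the values of $G$ and $M$ in \eqref{eqkey}, hence $F(\xi,s)$, and
$$
\E e^{-s_1U_1-s_2U_2}=1-\varrho+F(s_1,s_2)+F(s_2,s_1).
$$
In \cite{GS}, the solution $s$ of $X^-(s)=z$ is written $z-\alpha(z)$, where
$\alpha(z)$ is a root of a cubic. That description has not been needed.
\end{remark}

\subsection{Analytic extension}\label{AE}

The tail of the workload depends on $M$ at negative arguments. We reach them
with Landau's theorem \cite[Chapter~II, Theorem~5b]{Wid}: \emph{if the Laplace
transform of a positive measure on $[0,\infty)$ has a finite abscissa of
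convergence, it cannot be continued analytically to a neighborhood of that
point}. Finding a convergence domain from a balance equation, and then
inverting, is a standard plan; see for instance \cite{DM}.

At $s=\sigma_0$, the roots of \eqref{quad} are $w=\lambda$ and $w=\mu/2$. It
follows that $\zeta^+\le\sigma_0$, with equality exactly when $\varrho=1/2$,
and that
\begin{equation}\label{atsigma}
\xi^-(\sigma_0)=\min(\sigma_0,-\mu/2).
\end{equation}
Set $\omega=\sigma_0$ if $\varrho\ge1/2$ and $\omega=\zeta^+$ if
$\varrho\le1/2$. Let $\eta=\inf_{s>\sigma_0}X^-(s)$.

\begin{prop}\label{extend}
\textbf{a)} The expectation defining $M(z)$ converges for $\Re z>\eta$.

\textbf{b)} We have $\eta<X^+(\omega)<\omega/2$.
\end{prop}

\begin{proof}
\textbf{a)} By \eqref{defGM}, $M$ is the Laplace transform of a finite positive
measure. Suppose that its abscissa of convergence $z_*$ exceeds $\eta$. By
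convexity there is $s_*>\sigma_0$ such that $X^-(s_*)=z_*$ and $(X^-)'>0$ on
$[s_*,\infty)$. By \eqref{two} and \eqref{product},
\begin{equation}\label{reduced}
b(\xi^-)M\big(X^-(s)\big)=b(\xi^+)M\big(X^+(s)\big)
+(1-\varrho)\frac{\xi^+-\xi^-}{s-\sigma_0}
\end{equation}
for large $s$, and so for all $s>s_*$ by analyticity. The right-hand side is
analytic at $s_*$, since $X^+(s_*)>z_*$. Moreover $X^-$ is invertible near
$s_*$. Hence $M$ extends analytically to a neighborhood of $z_*$, contrary to
Landau's theorem.

\textbf{b)} The second inequality holds because $\xi^+(\omega)<\xi^+(0)=0$. If
$\varrho>1/2$, then $\eta\le X^-(\sigma_0)<X^+(\sigma_0)$. If $\varrho\le1/2$,
differentiating $w+r^2/w=c(s)$ shows that the right derivative of $\xi^-$ at
$\sigma_0$ is $1/(2\varrho-1)<-1$, to be read as $-\infty$ when $\varrho=1/2$.
That of $X^-$ is thus negative, and convexity gives
$\eta<X^-(\sigma_0)\le X^-(\zeta^+)=X^+(\zeta^+)$.
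\end{proof}

\begin{remark}\label{negative}
For real $z>\eta$, let $s$ be the largest solution of $X^-(s)=z$, and define
$h,q,L$ by \eqref{qLh}, with $L$ simplified through \eqref{product}. Relation
\eqref{reduced} holds at $s$ by analyticity. The step
$h(z)-z=(\xi^+-\xi^-)/2$ is positive and increases with $z$, so finitely many
iterations lead to $[0,\infty)$. Expansion \eqref{series} is therefore valid
for all real $z>\eta$.
\end{remark}

\subsection{Empty queue probability}

With the upper sign, \eqref{two} holds for every $s>0$, since
Proposition~\ref{key} always applies to $\xi^+(s)>0$. By \eqref{product} it can
be written
\begin{equation}\label{Gplus}
\frac{\mu+s}{a}\,G(s)=(1-\varrho)\frac{s-\xi^-(s)}{s-\sigma_0}
+b\big(\xi^+(s)\big)M\big(X^+(s)\big),\qquad s>0.
\end{equation}

\begin{corol}
With $M(0)$ given by \eqref{series},
$$
\P(U_1=0)=1-\varrho+\frac\varrho2\Big(1-\frac\varrho2+M(0)\Big).
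$$
This probability tends to $1/4$ as $\varrho\uparrow1$.
\end{corol}

\begin{proof}
We have $\P(U_1=0)=1-\varrho+G(0)$; let $s\downarrow0$ in \eqref{Gplus}. For
$z\ge0$, the quantities in \eqref{qLh} satisfy $s\ge-\xi^->\mu/2$ and
$\xi^+-\xi^-<c(s)<2\mu$. By \eqref{product}, $0<L\le2(1-\varrho)$. Since
$q<1/2$, we get $M(0)\le4(1-\varrho)$.
\end{proof}

The limit was estimated numerically in \cite[Section~5.3]{GS} as about $0.251$.

\subsection{Large queue asymptotics}

We use the following form of a classical inversion principle \cite{Doe,FO}.
Its proof is given in the Appendix.

\begin{lemma}\label{inversion}
Let $f$ be the Laplace transform of a finite positive measure $\nu$ on
$[0,\infty)$. Let $\omega<0$ and $\varepsilon>0$. Assume that $f$ extends
analytically to
$$
\Delta=\{s:\Re s>\omega-\varepsilon\}\setminus(-\infty,\omega],
$$
and is bounded on $\Delta$ outside each neighborhood of $\omega$. Assume also
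that $f(s)-f_0\sim C(s-\omega)^p$ as $s\to\omega$ in $\Delta$, for constants
$f_0$, $C\ne0$ and $p\in\{-1,-\frac12,\frac12\}$. Then
$$
\nu\big((u,\infty)\big)\sim
\frac{C}{|\omega|\,\Gamma(-p)}\,\frac{e^{\omega u}}{u^{p+1}}
\qquad(u\to\infty).
$$
\end{lemma}

\begin{theorem}\label{tail}
In the symmetric exponential case, as $u\to\infty$,
$$
\P(U_1>u)=\P(U_2>u)\sim
\begin{cases}
(\varrho-\frac12)\,e^{\sigma_0u}&\text{if }\frac12<\varrho<1,\\[3pt]
(2\pi\mu u)^{-1/2}\,e^{-\mu u/2}&\text{if }\varrho=\frac12,\\[3pt]
\kappa\,u^{-3/2}\,e^{\zeta^+u}&\text{if }0<\varrho<\frac12.
\end{cases}
$$
In the last case, with $z^+=(\zeta^++r-\mu)/2$,
\begin{equation}\label{kappa}
\kappa=\frac{r^{3/2}B}{2\sqrt\pi\,|\zeta^+|\,(\mu+\zeta^+)},\qquad
B=\frac{1-\varrho}{\sigma_0-\zeta^+}+\frac{\mu M(z^+)}{r^2}
-\frac{\mu M'(z^+)}{2r}>0.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{total}, $\P(u<U_2\le U_1)\le\varrho e^{2\sigma_0u}$. This is
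negligible because $2\sigma_0<\omega$; for $\varrho<1/2$, note that
$2\sigma_0<-\mu<\zeta^+$. It suffices to study the measure
$\nu=\P(U_2\in\cdot\,,\,U_1<U_2)$, whose transform is $f(s)=F(0,s)$. Taking
$\xi=0$ in \eqref{eqkey} gives
$f(s)=(\mu+s)G(s)/a-(1-\varrho)-M(s/2)$. By \eqref{Gplus}, for $s>0$,
\begin{equation}\label{f}
f(s)=(1-\varrho)\frac{\sigma_0-\xi^-(s)}{s-\sigma_0}
+b\big(\xi^+(s)\big)M\big(X^+(s)\big)-M(s/2).
\end{equation}

We first continue \eqref{f} to $\Delta$. Take $\varepsilon$ so small that
$x=\omega-\varepsilon$ satisfies $x>-\mu$ and $c(x)>0$. On $\Delta$, the
function $c$ is bounded, avoids $[-2r,2r]$, and has real part at least $c(x)$.
Exactly one root $w$ of \eqref{quad} then has modulus greater than $r$. The
formulas $\xi^+=w-\mu$ and $\xi^-=r^2/w-\mu$ continue both roots to bounded
analytic functions on $\Delta$, and $b(\xi^+)=\mu/w$ is bounded too.

Let $v=\Re w$. From $\Re c=v(1+r^2/|w|^2)$ we obtain $v>0$, $\Re c\le2v$ and
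$\Re c\le v+r^2/v$. Hence
$$
v\ge\varphi(\Re c)\ge\varphi(c(x)),\qquad\text{where }
\varphi(t)=\tfrac12\Big(t+\sqrt{\max(t^2-4r^2,0)}\Big).
$$
As $\varepsilon\downarrow0$, the resulting lower bound
$(x-\mu+\varphi(c(x)))/2$ for $\Re X^+$ on $\Delta$ tends to $X^+(\omega)$. By
Proposition~\ref{extend}, the last two terms of \eqref{f} are therefore bounded
and analytic on $\Delta$ for small $\varepsilon$. The point $\sigma_0$ lies in
$\Delta$ only when $\varrho<1/2$, and by \eqref{atsigma} it is then a removable
singularity of the first term. Thus $f$ is analytic on $\Delta$ and bounded
away from the point $\omega$.

It remains to expand \eqref{f} at $\omega$ and apply Lemma~\ref{inversion}.
Near $\zeta^+$, \eqref{roots} gives
$$
\xi^\pm(s)=r-\mu\pm d\,(s-\zeta^+)^{1/2}+O(s-\zeta^+),\qquad
d=\sqrt{rc'(\zeta^+)}=\frac{r^{3/2}}{\mu+\zeta^+}.
$$

$\bullet$ If $\varrho>1/2$, then $\xi^-(\sigma_0)=-\mu/2$ and the first term of
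\eqref{f} has a pole. We get $p=-1$ and
$C=(1-\varrho)(\sigma_0+\mu/2)=|\sigma_0|(\varrho-\frac12)$.

$\bullet$ If $\varrho=1/2$, then $\sigma_0=\zeta^+=r-\mu=-\mu/2$ and
$d=\sqrt{\mu/2}$. The first term again dominates, with $p=-1/2$ and $C=d/2$.
Here $\Gamma(-p)=\sqrt\pi$.

$\bullet$ If $\varrho<1/2$, then $M$ is analytic at $z^+=X^+(\zeta^+)$ and at
$\zeta^+/2$, and
\begin{equation}\label{Xplus}
X^+(s)=z^++\tfrac d2(s-\zeta^+)^{1/2}+O(s-\zeta^+).
\end{equation}
Hence $f(s)=f_0-dB(s-\zeta^+)^{1/2}+O(s-\zeta^+)$ for a constant $f_0$. We have
$B>0$, because $\sigma_0>\zeta^+$, $M>0$ and $M'<0$. So $p=1/2$ and $C=-dB$,
with $\Gamma(-p)=-2\sqrt\pi$.
\end{proof}

\begin{remark}\label{correction}
For $\varrho\ge1/2$, Theorem~\ref{tail} is \cite[Theorem~5.4]{GS}. For
$\varrho<1/2$, the exponent and the power of $u$ are those of \cite{GS}, but
the prefactor is not. Since
$(\zeta^+-r+\mu)^2=\zeta^+(\zeta^+-\sigma_0)$ by \eqref{product}, the constant
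printed there is \eqref{kappa} without the term in $M'(z^+)$, and is strictly
too small. The term is lost in the proof of \cite[Theorem~5.2~b)]{GS}, where
$M(X^+(s))$ is replaced by $M(z^+)$. By \eqref{Xplus}, their difference has the
same order as the terms retained.
\end{remark}

\section{Conclusion}\label{CL}

Written in terms of the smaller and the larger workload, the symmetric SQF
system behaves as a preemptive priority queue, except when an arrival exchanges
the two. With exponential service times the overshoot at an exchange is
memoryless, so all exchanges are accounted for by the single function $M$. The
two roots of a quadratic then determine $M$, by a series whose error after $n$
terms is at most $(\varrho/2)^{n+1}$ on $[0,\infty)$.

Both the symmetry and the exponential distribution were used in
Proposition~\ref{key}. We have not treated the equations for general service
times in \cite{GS}, nor the asymmetric system of \cite{GS2}.

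\appendix
\section{Proof of Lemma~\ref{inversion}}

Let $T(u)=\nu((u,\infty))$ and
$I(u)=\int_u^\infty T(y)\,dy=\int(y-u)^+\nu(dy)$. By Landau's theorem, the
integral defining $f$ converges for $\Re s>\omega$. For $y\ge0$ and $u>0$,
$$
(y-u)^+=\frac1{2\pi i}\int_{\Re s=\omega/2}e^{s(u-y)}\,\frac{ds}{s^2}.
$$
Integrate against $\nu-f_0\delta_0$. The left-hand side vanishes at $y=0$, so
Fubini's theorem gives
$$
I(u)=\frac1{2\pi i}\int_{\Re s=\omega/2}\big(f(s)-f_0\big)e^{su}\,
\frac{ds}{s^2}.
$$

Put $\delta=\varepsilon/2$ and let $u$ be large. The integrand is $O(|s|^{-2})$
at infinity in the strip $\omega-\delta\le\Re s\le\omega/2$. We may thus replace
the line of integration by a contour of the type used in \cite{FO}, made of
\begin{itemize}
\item the arc $|s-\omega|=1/u$, $|\arg(s-\omega)|\le3\pi/4$;
\item the segments $\arg(s-\omega)=\pm3\pi/4$,
$1/u\le|s-\omega|\le\delta\sqrt2$;
\item the half-lines $\Re s=\omega-\delta$, $|\Im s|\ge\delta$.
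\end{itemize}
The half-lines contribute $O(e^{(\omega-\delta)u})$. On the arc and the
segments, $f(s)-f_0=O(|s-\omega|^p)$ uniformly in $u$. Substitute
$s=\omega+t/u$ there. Since $e^t$ decays exponentially along
$\arg t=\pm3\pi/4$, dominated convergence and Hankel's formula yield
$$
u^{p+1}e^{-\omega u}I(u)\longrightarrow
\frac{C}{\omega^2}\cdot\frac1{2\pi i}\int_{\mathcal H}t^pe^t\,dt
=\frac{C}{\omega^2\,\Gamma(-p)},
$$
where $\mathcal H$ consists of the unit arc and the two infinite rays.

Finally, $T$ is non-increasing, so for each $\tau>0$
$$
\frac{I(u)-I(u+\tau)}{\tau}\le T(u)\le\frac{I(u-\tau)-I(u)}{\tau}.
$$
As $I(u\pm\tau)/I(u)\to e^{\pm\omega\tau}$, every limit point of $T(u)/I(u)$
lies between $(1-e^{\omega\tau})/\tau$ and $(e^{-\omega\tau}-1)/\tau$. Letting
$\tau\downarrow0$ gives $T(u)\sim|\omega|I(u)$, as required. \qed

\end{document}
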